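# A Capacity for Error-Driven Learning with Sign-Diverse Plasticity, and a One-Bit Way Around It

Claude

*Autonomous unpublished manuscript*

## Abstract

Ninou, Kadmon and Cayco-Gajic showed that reversing the plasticity of some neurons can destabilize the solutions of a linear network. Their phase boundaries assume the gradient rule and Gaussian weights. We ask how far such a boundary can be moved by changing the weights, the architecture and the rule. We study linear stability at a solution chosen before the signs are drawn, for all rules driven by the errors through arbitrary feedback and finitely many linear traces.

Suppose that $P$ plastic channels flip independently with probability $0<\alpha<1/2$. We identify a threshold at $(\frac12-\sqrt{\alpha(1-\alpha)})P$ independent errors. Below it, the gradient rule with Gaussian sensitivities is stable with high probability. Above it, for every network and rule, the probability of being stable while amplifying noise by at most $P^{1/8}$ tends to zero. For i.i.d. gains with a smooth, compactly supported density, we determine the exact threshold for stability with probability tending to one, with no condition on amplification.

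Neither result can be strengthened to say that all rules fail with high probability. We construct two rules, differing in a single sign, one of which is stable for each sign pattern, even with $P$ errors. These rules use nonlocal feedback and, for gains $\pm1$, amplify noise by at most $3P^2$.

## 1 Introduction

A synapse that receives a correct teaching signal may still move in the wrong direction. Ninou et al. (2025) model this with *curl descent*, in which the gradient update is reversed at the outgoing synapses of selected neurons. For a two-layer linear network with Gaussian weights, they locate the transition at which the solution manifold becomes unstable. With flips in the hidden layer, it occurs at roughly $0.3$ inputs per hidden neuron. They also suggest combining sign flips with feedback alignment and natural gradients.

Their calculation leaves open whether the transition is a cost of sign diversity itself. A circuit has considerable freedom to compensate. It could use other weights, send errors along asymmetric pathways, or filter them in time. The linearized error dynamics then cease to be symmetric, and the random matrix methods used for curl descent no longer apply.

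Here we optimize over all these choices. Throughout, stability means linear stability, and the solution and rule are fixed before the signs are drawn. The answer is governed by

$$C(\alpha)=\tfrac12-\sqrt{\alpha(1-\alpha)}.$$

**Contributions.**

- We prove that, under independent sign flips, error-driven rules with amplification at most $P^{1/8}$ can control no more than $C(\alpha)$ errors per plastic channel, asymptotically. Curl descent attains this value (Theorems 1 and 2).
- For smoothly distributed, bounded gains, we find the exact capacity over all error-driven rules, whatever their amplification (Theorem 3).
- We construct a *ring rule* whose stability, over any prescribed range of gain magnitudes, depends only on the parity of the flips. It works at every load (Theorem 4).
- For the student-teacher network of Ninou et al. with flips in both layers, we derive the best phase boundary over all weights and all rules covered by Theorem 2 (Corollary 5).

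## 2 Error-driven rules with sign-diverse plasticity

**Channels and errors.** Fix a zero-error solution of a differentiable network. Let $\theta\in\mathbb R^P$ be the displacement of its plastic channels. A channel is a single synapse, or a group of synapses that share a plasticity gain and affect the errors through one linear combination. To first order, the independent errors are

$$e=J\theta,\qquad J\in\mathbb R^{n\times P},\qquad \operatorname{rank}J=n\ge1.$$

We call $n/P$ the *load*. The architecture, activation function and data enter only through the sensitivity matrix $J$.

**Learning rules.** Channel $i$ multiplies its teaching signal by a gain $d_i$. With $D=\operatorname{diag}(d)$, an *error-driven rule* is one whose linearization is

$$\dot\theta=-D(Ge+Fz),\qquad \dot z=-Az+Be. \tag{1}$$

The vector $z$ of traces has any finite dimension. The real matrices $A,B,F,G$ are arbitrary. They may depend on $J$ and on the distribution of $d$, but not on its realization.

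Curl descent has $G=J^\top$ and no traces. Feedback alignment (Lillicrap et al., 2016) and natural gradients (Amari, 1998) give other choices of $G$. Momentum is an example with traces.

The pair $x=(e,z)$ obeys $\dot x=-K_dx$, where

$$K_d=\begin{pmatrix}JDG&JDF\\-B&A\end{pmatrix}=K_0+UDV,\qquad U=\begin{pmatrix}J\\0\end{pmatrix},\quad V=(G\ \ F). \tag{2}$$

The rule is *stable* at $d$ if all eigenvalues of $K_d$ have positive real part.

**Amplification.** Noise added to $\dot\theta$ provokes corrective updates. Up to sign, the transfer function from the noise to these updates is

$$T_d(\lambda)=DV(\lambda I+K_d)^{-1}U.$$

The *amplification* of a stable rule is $\sup_{\operatorname{Re}\lambda\ge0}\|T_d(\lambda)\|$, in operator norm. For ordinary gradient descent it equals one.

**A determinant test.** Write $p_\lambda(d)=\det(\lambda I+K_d)$. Stability implies $p_\lambda(d)>0$ for every $\lambda\ge0$. Each $d_i$ enters (2) through a matrix of rank at most one, and scaling $d$ scales exactly the first $n$ rows. Hence

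$$p_0\ \text{is affine in each }d_i\text{ and homogeneous of degree }n. \tag{3}$$

## 3 Analytical results

Complete proofs are in the Supplementary Material.

### 3.1 Toy example: Two channels

Take $n=P=2$ and $J=I$. Curl descent is stable only when both gains are positive. No rule without traces can handle both $(+1,+1)$ and $(-1,-1)$, since $K_{-d}=-K_d$.

Now let each channel respond to the other's error, and add one trace. For $0<a<b$, set

$$\dot\theta_1=d_1b(\theta_2-z),\qquad \dot\theta_2=-d_2\theta_1,\qquad \dot z=-bz+(b-a)\theta_2.$$

The characteristic polynomial is

$$\lambda^3+b\lambda^2+d_1d_2b\lambda+d_1d_2ab.$$

By the Routh–Hurwitz criterion, this rule is stable exactly when $d_1d_2>0$. Flipping both channels reverses the direction of rotation, and the trace damps either direction. No rule has a strictly larger stable set, because (3) forces $p_0$ to be a multiple of $d_1d_2$.

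### 3.2 Large networks

**The gradient benchmark.** The first statement is a form of the classical spectral edge for random projections (Wachter, 1980). We include a short proof that also allows different flip rates in different layers.

**Theorem 1.** *Let the gains be independent signs with $\Pr(d_i=-1)=\alpha\in(0,\frac12)$. Let $J$ have i.i.d. standard Gaussian entries, independent of $d$. If $P\to\infty$ and $n/P\to\gamma<C(\alpha)$, then with probability tending to one curl descent is stable, with amplification bounded in terms of $\alpha$ and $\gamma$.*

**Feedback and traces do not raise the threshold at moderate amplification.** Our main bound places no restriction on $J$, on the symmetry of the feedback, or on the number of traces.

**Theorem 2.** *Fix $\alpha_0,\delta>0$. Let the gains be independent signs with $\Pr(d_i=-1)=\alpha_i\in[\alpha_0,1-\alpha_0]$, and suppose that*

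$$n\ge\sum_{i=1}^PC(\alpha_i)+\delta P.$$

*For every $J$ and every error-driven rule,*

$$\Pr\bigl(\text{stable with amplification at most }P^{1/8}\bigr)=O(P^{-1/8}).$$

*The implied constant depends only on $\alpha_0$ and $\delta$. For curl descent, the bound holds without the condition on amplification.*

The proof starts from the identity $\operatorname{Tr}T_d(0)=n$. If flipping channel $i$ preserves the sign of $p_0$, its average contribution to this trace is at most $C(\alpha_i)$. A larger load therefore requires many channels whose individual flips destroy stability. We show that the amplification bound prevents a few further random flips from repairing the damage. Stable patterns of this kind must then be rare.

For example, a ten percent flip rate limits the load to $1/5$. Any fixed positive flip rate limits it to less than $1/2$, whereas gradient descent without flips is stable up to load one.

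**Gains of variable strength.** Suppose that gains vary in magnitude as well as sign. Let $\nu$ have a continuously differentiable, compactly supported density. Assume that the convex hull of its support is $[u,v]$, with $u<0<v$. Define

$$C(\nu)=\sup\left\{\mathbb E_{d\sim\nu}\frac{\tau d}{1+\tau d}\ :\ 1+\tau u>0,\ 1+\tau v>0\right\}.$$

**Theorem 3.** *Let the gains be i.i.d. with such a law $\nu$, and fix $\delta>0$.*

1. *There is $\eta=\eta(\nu,\delta)>0$ such that, whenever $n\ge(C(\nu)+\delta)P$, every error-driven rule on every $J$ fails to be stable with probability at least $\eta$.*
2. *If $n\le(C(\nu)-\delta)P$ and $J$ is Gaussian as in Theorem 1, a scalar multiple of the gradient rule is stable with probability tending to one.*

If $\Pr(d<0)=\alpha$ and $|d-\operatorname{sign}d|\le\varepsilon<1$, then $C(\nu)\le C(\alpha)+\varepsilon$. Under small smooth variations in magnitude, unlimited amplification therefore cannot move the threshold for reliable learning by more than $\varepsilon$.

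**One bit removes the limit.** One might expect every rule to fail with high probability above capacity. The toy example extends to a counterexample.

Choose $n$ columns of $J$ whose determinant has the largest absolute value. Number them $1,\dots,n$, call their matrix $J_0$, and put $y=J_0^{-1}e$. The remaining channels receive no signal. For $\sigma\in\{+1,-1\}$, the *ring rule* is

$$
\begin{aligned}
\dot\theta_i&=d_i\,b\,(y_{i+1}-z_i),\qquad \dot z_i=-bz_i+(b-b^{-1})y_{i+1}\qquad(i<n),\\
\dot\theta_n&=-\sigma d_n\,y_1.
\end{aligned} \tag{4}
$$

**Theorem 4.** *Let $J$ have rank $n\le P$, let $\kappa\ge1$, and set $b=32n\kappa^n$. For all gains with $1/\kappa\le|d_i|\le\kappa$, the ring rule is stable if and only if*

$$\sigma d_1d_2\cdots d_n>0.$$

*When $\kappa=1$, its amplification at a stable pattern is at most $3P^2$. When $n=P$, no error-driven rule is stable at two gain vectors whose products have opposite signs.*

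Choosing the more likely value of $\sigma$ gives success probability at least $1/2$ at every load. Thus the bound $P^{1/8}$ in Theorem 2 cannot be replaced by $3P^2$. For gains bounded away from zero, $\eta$ in Theorem 3 cannot exceed $1/2$ at any load.

If $\sigma$ may be set after the gains are drawn, the ring rule always succeeds. One adjustable sign then compensates for all $2^P$ patterns. By Theorem 2 and a union bound, no fixed number of adjustable bits achieves this above capacity with amplification at most $P^{1/8}$.

Independence also matters. Suppose that $J$ is invertible and the gains $\pm1$ come in equal pairs. A separate two-channel ring on each pair is then always stable, with amplification at most $6$.

### 3.3 The best phase diagram for the student-teacher network

The network of Ninou et al. has weights $W_1\in\mathbb R^{N\times M}$ and $W_2\in\mathbb R^{1\times N}$. Its solutions satisfy $W_2W_1=s$, for a teacher $s\ne0$.

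The synapses leaving input $j$ share a sign. They affect the error only through their component along $W_2^\top$, so they form one channel. Each readout weight is another channel. Therefore $n=M$, $P=M+N$, and

$$J=\bigl(\|W_2\|I_M\ \ W_1^\top\bigr),\qquad JDJ^\top=\|W_2\|^2D_1+W_1^\top D_2W_1,$$

where $D_1,D_2$ hold the signs of the two layers. The last matrix is the one whose spectrum they analyze.

**Corollary 5.** *Let the signs flip independently at rates $\alpha_h,\alpha_r\in(0,\frac12)$ in the hidden and readout layers. Let $M,N\to\infty$ with $M/N\to c\in(0,\infty)$, and set*

$$c^*=\frac{C(\alpha_r)}{1-C(\alpha_h)}.$$

1. *If $c<c^*$, every teacher has a solution, independent of the signs, at which curl descent is stable with bounded amplification, with probability tending to one.*
2. *If $c>c^*$, both conclusions of Theorem 2 hold at every solution chosen independently of the signs.*

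*For curl descent alone, both statements also hold at $\alpha_r=0$, with $c^*=1/(1-C(\alpha_h))$.*

With flips only in the hidden layer, the best weights raise the boundary for curl descent from about $0.3$ to a value between $1$ and $2$. At $\alpha_h=0.1$ it is $5/4$. With flips in both layers, $c^*<1$. At $\alpha_h=\alpha_r=0.1$ it is $1/4$.

## 4 Related work

**Imperfect plasticity.** The model and the question come from Ninou et al. (2025), who compute boundaries for one rule and one weight ensemble. Raman et al. (2019) bound the performance of noisy plasticity. Our bounds concern persistent sign errors and optimize over the feedback dynamics.

**Random projections and frames.** Wachter's law describes products of random projections, and Kunisky (2023) extends it to random subsets of incoherent tight frames. Haikin et al. (2018) prove that it bounds the second, third and fourth expected moments for every unit-norm frame. These results concern symmetric matrices, which correspond here to $G=J^\top$. The function $\mathbb E[\tau d/(1+\tau d)]$ is familiar from the analysis of spectral edges (Silverstein and Choi, 1995). Theorems 2 and 3 show that it also limits asymmetric systems with internal dynamics.

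**Control with unknown gains.** The determinant test is classical in integral control (Morari, 1985), and the diagonal entries of $T_d(0)$ are analogous to Bristol's relative gains (1966). Simultaneous stabilization was studied by Vidyasagar and Viswanadham (1982). Mårtensson (1991) studies finite lists of static gains that contain a stabilizer for every invertible plant. Theorem 4 gives a list of two dynamic controllers for diagonal uncertainty with bounded magnitudes. It uses the familiar fact that a cyclic loop depends on the product of its gains (Tyson and Othmer, 1978). Ranade and Sahai (2017) define a control capacity for scalar gains that are redrawn over time.

**Noise sensitivity.** The resampling and Fourier tools used for Theorem 2 are standard in the analysis of Boolean functions (O'Donnell, 2014).

## 5 Discussion

With well-chosen sensitivities, curl descent already has the best capacity among error-driven rules of moderate amplification. Above that capacity, the choice of rule makes a large difference. Curl descent fails with high probability, while a fixed ring rule succeeds at least half the time.

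These conclusions have three main restrictions. First, they concern a solution fixed independently of the signs. Nonlinear learning may travel to a solution adapted to them. Second, (1) excludes rules that read weight displacements directly or infer the gains, as adaptive controllers can (Nussbaum, 1983). Third, the ring rule is not a biological proposal. It needs the feedback matrix $J_0^{-1}$, and its range of time scales is exponential in $n$ when $\kappa>1$.

Two quantitative questions remain open. The amplification exponent at which Theorem 2 ceases to give vanishing probability lies between $1/8$ and $2$. For smooth gains bounded away from zero, the best success probability above capacity lies between $1/2$ and $1-\eta$. We do not know whether it tends to $1/2$.

# Supplementary Material

## A Stability below capacity

### A.1 A margin bounds the amplification

Let $D$ be a sign matrix and let $K$ be symmetric, with $K\succeq\varepsilon JJ^\top$ for some $\varepsilon>0$. For $\operatorname{Re}\lambda\ge0$, put $x=(\lambda I+K)^{-1}J\xi$. Then

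$$\varepsilon\|J^\top x\|^2\le\operatorname{Re}\,x^*(\lambda I+K)x\le\|J^\top x\|\,\|\xi\|.$$

Consequently,

$$\|DJ^\top(\lambda I+K)^{-1}J\|\le1/\varepsilon. \tag{5}$$

### A.2 Gaussian sensitivities

We use Gordon's inequality (Gordon, 1988; see Chandrasekaran et al., 2012, Section 3). Let $\Phi$ be a $k\times P$ standard Gaussian matrix and let $\Omega$ be a nonempty closed subset of the unit sphere. Then

$$\mathbb E\min_{y\in\Omega}\|\Phi y\|\ge\sqrt{k-1}-w(\Omega),\qquad w(\Omega)=\mathbb E\max_{y\in\Omega}\langle g,y\rangle,$$

where $g$ is a standard Gaussian vector. The minimum is 1-Lipschitz in $\Phi$. If the right side is $t>0$, Gaussian concentration shows that $\ker\Phi$ meets $\Omega$ with probability at most $e^{-t^2/2}$.

**Lemma A.** *Let $x_i>-1$, $\delta>0$ and $P\ge2/\delta$. Suppose that $n\le\sum_i x_i/(1+x_i)-\delta P$. For a standard Gaussian matrix $Y\in\mathbb R^{n\times P}$,*

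$$\Pr\bigl(Y\operatorname{diag}(x)Y^\top\succ0\bigr)\ge1-e^{-\delta^2P/32}.$$

*Proof.* Let $\Omega=\{y:\|y\|=1,\ \sum_i x_iy_i^2\le0\}$. We may assume it is nonempty. On $\Omega$ we have $\sum_i(1+x_i)y_i^2\le1$. Cauchy–Schwarz and Jensen's inequality give

$$w(\Omega)^2\le\sum_i\frac1{1+x_i}\le P-n-\delta P.$$

The row space of $Y$ is distributed as $\ker\Phi$ with $k=P-n$. Moreover,

$$\sqrt{k-1}-w(\Omega)\ge\frac{\delta P-1}{2\sqrt P}\ge\frac{\delta\sqrt P}4.$$

The row space therefore misses $\Omega$ with the stated probability. ∎

*Proof of Theorem 1.* Set

$$\tau(\alpha)=\frac{\sqrt{1-\alpha}-\sqrt\alpha}{\sqrt{1-\alpha}+\sqrt\alpha}\in(0,1).$$

Substitution gives $\mathbb E[\tau d_i/(1+\tau d_i)]=C(\alpha)$. For a sufficiently small fixed $\varepsilon>0$, the variables $x_i=\tau(d_i-\varepsilon)$ exceed $-1$ and satisfy $\mathbb E[x_i/(1+x_i)]>\gamma$. The law of large numbers and Lemma A give $JDJ^\top\succ\varepsilon JJ^\top$ with probability tending to one. This implies stability, and (5) bounds the amplification. ∎

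## B Proof of Theorem 2

We prove a slightly more general statement. Let $K_d=K_0+UDV$, with $p_\lambda$ and $T_d$ defined as in Section 2. Assume that, for some $\varepsilon\in[0,\delta/2]$,

$$\sum_i(1+\varepsilon d_i)\,T_d(0)_{ii}=n\quad\text{whenever }K_d\text{ is invertible}. \tag{6}$$

Put $R_d=I-2T_d$ and $\Gamma=3P^{1/8}$. Define

$$\mathcal A=\{d:\ p_\lambda(d)>0\text{ and }\|R_d(\lambda)\|\le\Gamma\text{ for all }\lambda\ge0\}.$$

We will show that $\Pr(\mathcal A)=O(1/\Gamma)$. This gives both parts of the theorem:

- For a general rule, $UDV=\Pi K_d$, where $\Pi$ projects onto the first $n$ coordinates. Thus $\operatorname{Tr}T_d(0)=n$, which is (6) with $\varepsilon=0$. Every stable pattern with amplification at most $P^{1/8}$ belongs to $\mathcal A$.
- For curl descent, apply the statement to $K_d=J(D+\varepsilon I)J^\top$, with $\varepsilon=\delta/2$, $U=J$ and $V=J^\top$. Identity (6) reads $\operatorname{Tr}(K_d^{-1}K_d)=n$. By (5), every pattern with $JDJ^\top\succeq0$ belongs to $\mathcal A$ once $P$ is large.

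We may assume that $P$ is large in terms of $\alpha_0$ and $\delta$. Note that $\delta\le1$, and that $\|T_d(\lambda)\|\le\Gamma$ for $d\in\mathcal A$ and $\lambda\ge0$.

### B.1 The effect of flipping signs

Let $d^S$ be $d$ with the signs in $S$ reversed. Let $E_S$ consist of the corresponding columns of the identity. Fix $\lambda$ with $p_\lambda(d)\ne0$, and abbreviate $T=T_d(\lambda)$ and $R=R_d(\lambda)$. Since $K_{d^S}=K_d-2UE_SE_S^\top DV$, the determinant lemma gives

$$p_\lambda(d^S)=p_\lambda(d)\det R_{SS}. \tag{7}$$

When this is nonzero, the Woodbury formula gives

$$T_{d^S}(\lambda)=(I-2E_SE_S^\top)\bigl(T+2TE_S(R_{SS})^{-1}E_S^\top T\bigr). \tag{8}$$

The $S\times S$ block of (8) is $-T_{SS}(R_{SS})^{-1}$. Hence

$$R_{d^S}(\lambda)_{SS}=(R_{SS})^{-1}. \tag{9}$$

To *resample at rate $\rho$*, select each coordinate independently with probability $\rho$ and redraw it from its own law. Write the result as $d'=d^S$. Given $d$, the events $i\in S$ are independent, with probabilities in $[\alpha_0\rho,\rho]$. The pair $(d,d')$ is exchangeable.

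### B.2 Patterns with many critical channels are rare

For $d\in\mathcal A$, call $i$ *critical* if $R_d(\lambda)_{ii}\le1/(2\Gamma)$ for some $\lambda\ge0$. Since $R_d(\lambda)\to I$ at infinity, there is then a point $\lambda_i$, depending on $d$, at which equality holds.

Let $\mathcal B\subseteq\mathcal A$ consist of the patterns with at least $P/\Gamma^2$ critical channels. Fix $d\in\mathcal B$ and resample at rate $\rho=\Gamma^3/P$. The probability that $S$ contains no critical channel is at most $e^{-\alpha_0\Gamma}$.

Otherwise, condition on the smallest critical channel $i$ in $S$. Every other channel still belongs to $S$ with probability at most $\rho$. Thus the conditional expectation of

$$Q=\sum_{j\in S\setminus\{i\}}R_d(\lambda_i)_{ji}^2$$

is at most $\rho\Gamma^2$.

If $d'\in\mathcal A$, equation (9) shows that every column of $R_d(\lambda_i)_{SS}$ has norm at least $1/\Gamma$. This forces $Q\ge3/(4\Gamma^2)$. Markov's inequality now gives

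$$\Pr(d'\in\mathcal A\mid d)\le e^{-\alpha_0\Gamma}+\frac{4\Gamma^7}{3P}=O(1/\Gamma).$$

Given the selected coordinates and the values of all the others, $d$ and $d'$ are i.i.d. By Jensen's inequality,

$$\Pr(\mathcal B)^2\le\Pr(d,d'\in\mathcal B)\le\Pr(\mathcal B)\,O(1/\Gamma).$$

Therefore $\Pr(\mathcal B)=O(1/\Gamma)$. It remains to bound $\mathcal G=\mathcal A\setminus\mathcal B$.

### B.3 The contribution of one channel

Put $L=1/\alpha_0$. For every sign pattern, define

$$
\ell_i(d)=\begin{cases}
\max\{(1+\varepsilon d_i)T_d(0)_{ii},\,-L\}&\text{if }p_0(d)\,p_0(d^{\{i\}})>0,\\
0&\text{otherwise.}
\end{cases}
$$

When $p_0(d)\ne0$, equation (7) shows that the first case occurs exactly when $T_d(0)_{ii}<1/2$. In particular, $-L\le\ell_i\le1$.

Let $\mathbb E_i$ average over $d_i$ alone. We claim that

$$\mathbb E_i\ell_i\le C(\alpha_i)+\varepsilon. \tag{10}$$

In the second case of the definition, both values of $\ell_i$ vanish. If either value equals $-L$, their average is at most $1-\alpha_0L=0$.

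In the remaining case, let $w>0$ be the value of $p_0$ at $d_i=-1$ divided by its value at $d_i=1$. By (7) and the arithmetic–geometric mean inequality,

$$
\begin{aligned}
\mathbb E_i\ell_i
&=(1-\alpha_i)(1+\varepsilon)\frac{1-w}2+\alpha_i(1-\varepsilon)\frac{1-w^{-1}}2\\
&\le\frac{1+\varepsilon}2-\sqrt{\alpha_i(1-\alpha_i)(1-\varepsilon^2)}
\le C(\alpha_i)+\varepsilon.
\end{aligned}
$$

This proves (10). Define

$$Z=\frac1P\sum_i(\ell_i-\mathbb E_i\ell_i),\qquad\text{so that }|Z|\le2L.$$

### B.4 Excess load survives resampling

Fix $d\in\mathcal G$ and now resample at rate $\rho=\Gamma/P$. All matrices in this step are evaluated at $\lambda=0$.

The probability that $S$ contains a critical channel is at most $1/\Gamma$. The expected squared Frobenius norm of the off-diagonal part of $R_{SS}$ is at most $\rho^2P\Gamma^2$. That norm therefore exceeds $1/(4\Gamma)$ with probability at most $16\Gamma^6/P$. These two exceptional events have total probability $O(1/\Gamma)$.

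Outside them, the diagonal entries of $R_{SS}$ exceed $1/(2\Gamma)$, so $\|(R_{SS})^{-1}\|\le4\Gamma$. In particular, $K_{d'}$ is invertible. Write $T'=T_{d'}(0)$ and $r_i=|T'_{ii}-T_{ii}|$.

By (8), $T'-T$ is a sum of two matrices of rank at most $|S|$, with norms at most $2\Gamma$ and $8\Gamma^3$. The trace norm bounds the sum of the absolute diagonal entries. Hence

$$\sum_i r_i\le10\Gamma^3|S|.$$

Let $H=\{i:T'_{ii}\ge1/2\}$. A critical $i\in H$ satisfies $T'_{ii}\le\Gamma+r_i$. A noncritical $i\in H$ satisfies $T_{ii}<1/2-1/(4\Gamma)$. For such an $i$ we have $r_i\ge1/(4\Gamma)$, and so

$$T'_{ii}\le\tfrac12+r_i\le3\Gamma r_i.$$

There are fewer than $P/\Gamma^2$ critical channels. Therefore

$$\sum_{i\in H}T'_{ii}\le P/\Gamma+30\Gamma^4|S|.$$

Identity (6) gives $\sum_i\ell_i(d')\ge n-2\sum_{i\in H}T'_{ii}$. Combining this with (10) and the assumed load,

$$Z(d')\ge\frac\delta2-\frac2\Gamma-\frac{60\Gamma^4|S|}P.$$

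We have $\mathbb E(|S|\mid d)\le\Gamma$, and $Z\ge-2L$ on the exceptional events. For large $P$ it follows that

$$\mathbb E[Z(d')\mid d]\ge\delta/4\qquad\text{for every }d\in\mathcal G. \tag{11}$$

### B.5 Conclusion

Let $f(x)=\Pr(d\in\mathcal G\mid d'=x)$. Expand $\mathbf 1_{\mathcal G}$ in the orthonormal basis of products of standardized signs. Resampling multiplies each coefficient of degree $k$ by $(1-\rho)^k$. Since $k(1-\rho)^{2k}\le1/\rho$, Parseval's identity gives

$$\sum_i\mathbb E(f-\mathbb E_if)^2\le\Pr(\mathcal G)/\rho.$$

Using (11), the self-adjointness of $\mathbb E_i$, and Cauchy–Schwarz,

$$
\frac\delta4\Pr(\mathcal G)\le\mathbb E[fZ]
=\frac1P\sum_i\mathbb E\bigl[\ell_i(f-\mathbb E_if)\bigr]
\le L\sqrt{\frac{\Pr(\mathcal G)}\Gamma}.
$$

Thus $\Pr(\mathcal G)\le16L^2/(\delta^2\Gamma)$. Together with B.2, this proves the theorem. ∎

## C Proof of Theorem 3

**An identity for the roots.** Write $p=p_0$. If $p$ vanishes identically, the rule is never stable. Otherwise $\log|p|$ is locally integrable. Let $f$ be the density of $\nu$. By homogeneity, for $t>0$,

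$$n\log t+\mathbb E\log|p(d)|=\int\log|p(x)|\prod_i t^{-1}f(x_i/t)\,dx.$$

Since $f$ is $C^1$ and compactly supported, we may differentiate at $t=1$. With $g(x)=-(xf(x))'$, this gives

$$n=\sum_i\int\log|p(x)|\,g(x_i)\prod_{j\ne i}f(x_j)\,dx.$$

By (3), for almost every value of the other coordinates, $p$ is either a nonzero constant in $x_i$ or a nonzero multiple of $x_i-\zeta_i$. Set $\zeta_i=\infty$ in the first case. Because $\int g=0$, constant factors do not contribute. We obtain

$$n=\sum_i\mathbb E\,\phi(\zeta_i),\qquad \phi(\zeta)=\int\log|x-\zeta|\,g(x)\,dx,\qquad\phi(\infty)=0. \tag{12}$$

The root $\zeta_i$ is independent of $d_i$.

**Excess load forces roots between possible gains.** The function $\phi$ is continuous on $\mathbb R$, as the convolution of a locally integrable function with a continuous, compactly supported one. For $\zeta\notin[u,v]$, integration by parts gives

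$$\phi(\zeta)=\mathbb E\frac d{d-\zeta}\le C(\nu),$$

because $\tau=-1/\zeta$ is admissible in the definition of $C(\nu)$. Also $C(\nu)\ge0$, by taking $\tau=0$.

It follows that $\phi_{\max}=\sup\phi$ is finite, and that

$$\mathcal Z=\{\zeta:\phi(\zeta)\ge C(\nu)+\delta/2\}$$

is a compact subset of $(u,v)$. If $n\ge(C(\nu)+\delta)P$, identity (12) forces $\mathcal Z$ to be nonempty. It also gives an index $i$ with

$$\Pr(\zeta_i\in\mathcal Z)\ge\frac\delta{2\phi_{\max}}.$$

Put $\pi_0=\min\{\nu(d<\min\mathcal Z),\,\nu(d>\max\mathcal Z)\}>0$. Condition on values of the other gains for which $\zeta_i\in\mathcal Z$. Since $p$ changes sign at $\zeta_i$, it is negative with conditional probability at least $\pi_0$. Part 1 follows with $\eta=\pi_0\delta/(2\phi_{\max})$.

**Attaining the capacity.** Choose an admissible $\tau$ with $\mathbb E[\tau d/(1+\tau d)]>C(\nu)-\delta/2$, and take $G=\tau J^\top$. The law of large numbers and Lemma A, with $x_i=\tau d_i$, prove part 2. ∎

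**Comparison with pure signs.** Suppose that $|d-\operatorname{sign}d|\le\varepsilon<1$. For admissible $\tau$, put $\beta=1+|\tau|\varepsilon$. Then $0<1+\tau d\le\beta+\tau\operatorname{sign}d$. Both signs occur, so $|\tau|<\beta$ and $1/\beta\ge1-\varepsilon$. By Cauchy–Schwarz,

$$\mathbb E\frac1{1+\tau d}\ge\frac{1-\alpha}{\beta+\tau}+\frac\alpha{\beta-\tau}\ge\frac{1-C(\alpha)}\beta.$$

Hence $C(\nu)\le C(\alpha)+\varepsilon$.

## D Proof of Theorem 4

### D.1 Stability

In (4), we have $\dot y_i=\dot\theta_i$ for $i\le n$. Consider a mode proportional to $e^{\lambda t}$ with $\operatorname{Re}\lambda\ge0$. Eliminating the traces gives

$$\lambda y_i=d_ib\,\frac{\lambda+b^{-1}}{\lambda+b}\,y_{i+1}\quad(i<n),\qquad \lambda y_n=-\sigma d_ny_1.$$

At $\lambda=0$, these equations force $y=0$ and hence $z=0$. For $\lambda\ne0$, define

$$h=\frac{1+1/(b\lambda)}{1+\lambda/b},\qquad\Delta=\sigma\prod_{i\le n}d_i,\qquad q=\frac{\Delta h^{n-1}}\lambda.$$

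A nonzero mode exists exactly when $1+q=0$.

If $\Delta<0$, then $1+q$ passes from $-\infty$ to $1$ along the positive real axis. The rule is therefore unstable.

Suppose that $\Delta>0$, so that $\kappa^{-n}\le\Delta\le\kappa^n$. In the closed right half-plane, the numerator and denominator of $h$ both have modulus at least one. There are three cases.

- If $|\lambda|\le\Delta/4$, then $|\lambda/b|\le1/(128n)$. Hence $|q|\ge4e^{-1/128}>2$.
- If $|\lambda|\ge4\Delta$, then $|1/(b\lambda)|\le1/(128n)$. Hence $|q|\le e^{1/128}/4<1/2$.
- Otherwise, $|\lambda/b|$ and $|1/(b\lambda)|$ are both at most $1/(8n)$. Since $|\arg(1+w)|\le2|w|$ for $|w|<1$, we obtain $|\arg q|\le\pi/2+1/2<2\pi/3$. Hence $|1+q|^2\ge1-|q|+|q|^2$.

In all three cases,

$$|1+q|\ge\tfrac12\max\{1,|q|\}. \tag{13}$$

There is no mode in the closed right half-plane, so the rule is stable.

### D.2 Amplification and optimality

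Let $\kappa=1$ and $\Delta=1$. Let $\mathcal C$ be the cyclic matrix with entries $\mathcal C_{i,i+1}=d_ih$ and $\mathcal C_{n,1}=-\sigma d_n/\lambda$. Then $\mathcal C^n=-qI$.

Noise $\xi$ enters the equation for $\dot y$ as $J_0^{-1}J\xi$. The corrective updates on the ring are therefore

$$\mathcal C(I-\mathcal C)^{-1}J_0^{-1}J\xi=\frac{\mathcal C+\cdots+\mathcal C^n}{1+q}\,J_0^{-1}J\xi.$$

Each $\mathcal C^j$ in this sum has one nonzero entry in every row and column. These entries have modulus $|h|^k$ or $|h|^k/|\lambda|$, with $0\le k\le n-1$.

If $|\lambda|\ge1$, then $|h|\le1+1/b$, so these moduli are at most $e^{1/32}$. If $|\lambda|\le1$, then $|h|\ge(1+1/b)^{-1}$, so they are at most $e^{1/32}|q|$. By (13),

$$\|\mathcal C(I-\mathcal C)^{-1}\|\le3n.$$

By Cramer's rule and the choice of $J_0$, every entry of $J_0^{-1}J$ has absolute value at most one. Its norm is thus at most $P$. This gives amplification at most $3P^2$, with $\lambda=0$ covered by continuity. For disjoint two-channel rings and $J_0=J$, the same calculation gives the bound $6$.

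Finally, if $n=P$, property (3) makes $p_0$ a constant multiple of $\prod_i d_i$. It cannot be positive for both signs of this product. ∎

## E Proof of Corollary 5

**Above the boundary.** If $c>c^*$, then

$$M\ge MC(\alpha_h)+NC(\alpha_r)+\delta(M+N)$$

for some fixed $\delta>0$ and all large $M$. Theorem 2 applies.

For curl descent with $\alpha_r=0$, stability requires $D_1$ to be positive definite on $\ker W_1$. This space has dimension at least $M-N$. If $c>1/(1-C(\alpha_h))$, the dimension exceeds $(C(\alpha_h)+\delta)M$ for some $\delta>0$. Apply the last assertion of Theorem 2 to a matrix whose rows form a basis of this kernel.

**Below the boundary.** Set aside one hidden neuron. On the remaining $M+N-1$ channels, take $\tau_i=\tau(\alpha_h)$ or $\tau(\alpha_r)$ according to the layer. If $\alpha_r=0$, use a sufficiently large constant on the readout channels, so that $\tau_i/(1+\tau_i)$ is close to one.

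Apply the law of large numbers and Lemma A to $x_i=\tau_i(d_i-\varepsilon)$, with a small fixed $\varepsilon>0$. The matrix $J'=Y\operatorname{diag}(\sqrt{\tau_i})$ then satisfies

$$J'(D'-\varepsilon I)J'^\top\succ0$$

with probability tending to one, where $D'$ contains the signs of these channels. By averaging, we can fix $Y$ so that this holds with probability tending to one over the signs, and so that its first $M$ columns are independent.

Multiplication of $J'$ on the left by an invertible matrix preserves the inequality. We may therefore take $J'=(I_M\ \ \widetilde W^\top)$. For $\Lambda>0$, set

$$W_1=\begin{pmatrix}\Lambda\widetilde W\\ s/\Lambda\end{pmatrix},\qquad W_2=(0,\dots,0,\Lambda).$$

Then $W_2W_1=s$ and $J=\Lambda\,(J'\ \ s^\top/\Lambda^2)$.

There are finitely many sign patterns. One sufficiently large $\Lambda$ therefore gives $J(D-\varepsilon I)J^\top\succ0$ for all the successful patterns, with either sign on the last neuron. Curl descent is stable at these patterns, and (5) bounds its amplification by $1/\varepsilon$. ∎
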